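# The Threshold for Combining Disjoint Solutions of the Axial Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the $d$-index axial assignment problem of order $n$, with $d\ge3$ fixed. We ask how many pairwise disjoint feasible solutions guarantee that a further solution can be combined from their assignments. For two indices, three solutions suffice. We prove that for $d\ge 3$ the required number is $n^{d-1-o(1)}$, although at most $n^{d-1}$ disjoint solutions exist. For $n\ge5$, a new combination of more than $n^{d-1}/\ln n$ disjoint solutions always exists and can be found in polynomial time. For every fixed $\varepsilon>0$, deciding its existence is NP-complete even when at least $n^{d-1-\varepsilon}$ disjoint solutions are given.

**Keywords:** axial assignment problem; combination of solutions; hypergraph perfect matching; Behrend construction; NP-completeness

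**MSC:** 90C27; 05C65; 05C70; 68Q17

## 1. Introduction

Axial assignment problems with three or more indices are standard models in planning and logistics [1]. They are NP-hard [2], and for general costs they admit no constant-factor approximation unless P = NP [3]. They are therefore often treated by heuristics that generate many feasible solutions and keep the cheapest one; see, for example, [4].

Afraimovich and Emelin proposed replacing this selection by optimization over all solutions that can be assembled from the generated ones. They solved this combination problem in linear time for two solutions [5], developed heuristics for more solutions [6], and proved NP-hardness for four [7]. Their experiments show that combination improves on selection. Such an improvement is possible only if something new can be assembled, so it is natural to ask how many solutions guarantee this. We study the question for maximally diverse solutions, no two of which share an assignment.

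For two indices, three disjoint solutions suffice, by a theorem of Bogdanov on perfect matchings in graphs (see [8], Theorem 1). The corresponding question for hypergraphs arose in quantum optics. There, a hypergraph whose perfect matchings are pairwise disjoint describes a Greenberger–Horne–Zeilinger (GHZ) state, and the number of matchings is the dimension of the state. Gu, Chen and Krenn [9] gave 3-uniform examples with 10 and 13 matchings. Pohoata, Sauermann and Zakharov [10] treated fixed order $n$ and a growing number $d$ of indices, obtaining $n^{d-O_n(\sqrt d)}$ disjoint solutions with no new combination. The closest work is the preprint of Li and Liu [11], who obtain an unbounded number of matchings for a fixed edge size. We do not claim unboundedness as new. We had access to only part of [11], so we do not compare its quantitative estimates with ours; none of its results is used below.

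In this work we determine the exponent of the threshold for every fixed $d\ge3$. For all large $n$ we construct

$$n^{d-1}\exp\big(-O(\sqrt{\ln n\,\ln\ln n})\big)$$

pairwise disjoint solutions with no new combination, and we show that no such family has more than $n^{d-1}/\ln n$ members. In the three-index problem, therefore, disjoint solutions may together contain $n^{3-o(1)}$ of the $n^3$ assignments while optimal combination is no better than selection for any cost matrix. We also prove that deciding whether a new combination exists remains NP-complete at every exponent below $d-1$.

The construction translates a grid by vectors lying on a sphere. This use of convexity goes back to Behrend [12] and, for matchings, to [13,14]. The cyclic gadgets resemble the truth-setting components of [2,7]. The main difficulty is that a solution must cover every index, so translations have to wrap around the boundary of the grid, where convexity fails. We use a further index to count these wraps exactly.

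Section 2 formulates the problem, and Section 3 gives the algorithm for large families. Sections 4 and 5 construct disjoint solutions with prescribed combinations. Section 6 derives the threshold and the NP-completeness result.

## 2. Combination Problem for Disjoint Solutions

Fix $d\ge3$. Let $I,V_1,\dots,V_{d-1}$ be disjoint sets of size $n$. The elements of $I$ are called *rows*, and the elements of $\Omega=I\times V_1\times\dots\times V_{d-1}$ are called *assignments*. Given costs $c_w$, the axial assignment problem is

$$\sum_{w\ni v}x_w=1,\quad v\in I\cup V_1\cup\dots\cup V_{d-1},\tag{1}$$

$$x_w\in\{0,1\},\quad w\in\Omega,\tag{2}$$

$$\sum_{w\in\Omega}c_wx_w\to\min.\tag{3}$$

By a *solution* we mean any $x$ satisfying (1) and (2). As in [7], write $W(x)=\{w\mid x_w=1\}$ and $W(x^1,\dots,x^m)=\bigcup_sW(x^s)$. Solutions are *disjoint* if their sets $W(x^s)$ are disjoint. Each row belongs to $n^{d-1}$ assignments, so there are at most $n^{d-1}$ pairwise disjoint solutions.

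A *combination* of $x^1,\dots,x^m$ is a solution $x$ with $W(x)\subseteq W(x^1,\dots,x^m)$. It is *new* if it differs from every $x^s$. Following the terminology of [11], a family of pairwise disjoint solutions with no new combination is called *rigid*. Let $M_d(n)$ be the largest size of a rigid family.

A family of disjoint solutions is rigid exactly when optimal combination and selection give the same value for all costs. Indeed, if $x$ is a new combination, then costs equal to 0 on $W(x)$ and to 1 elsewhere make $x$ cheaper than every $x^s$.

Throughout, $[\,\cdot\,]$ denotes the indicator of a condition, and implied constants may depend on $d$. We write

$$H_n=1+\tfrac12+\dots+\tfrac1n,\qquad \omega=\sqrt{\ln n\,\ln\ln n}.$$

## 3. Algorithm for Finding a New Combination

The following algorithm changes only the last index in one of the given solutions. Moves of this kind are used in the local search of [4].

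**Algorithm 1.** *Finding a new combination of disjoint solutions $x^1,\dots,x^m$*

*Step 1.* Put $W=W(x^1,\dots,x^m)$. For each $s$, perform Steps 2 and 3.

*Step 2.* Write the assignment of row $i$ in $x^s$ as $(\pi_i,v_i)$, where the *prefix* $\pi_i$ consists of the first $d-1$ indices. Build a digraph $G_s$ on $I$ with an arc $i\to i'$ whenever $i\ne i'$ and $(\pi_i,v_{i'})\in W$.

*Step 3.* If $G_s$ has a directed cycle of length less than $n$, replace $(\pi_i,v_i)$ by $(\pi_i,v_{i'})$ for every arc $i\to i'$ of this cycle, and return the result.

**Theorem 1.** *Let $n\ge5$. Given $m>n^{d-1}/H_n$ pairwise disjoint solutions, Algorithm 1 returns a new combination in polynomial time.*

**Proof of Theorem 1.** A shortest directed cycle can be found by breadth-first search. Any output is a combination that differs from $x^s$ but shares an assignment with it. By disjointness, it is new.

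Suppose there is no output. For $w\in W$, let $\deg w$ be the number of assignments in $W$ with the same prefix as $w$. Then $\deg(\pi_i,v_i)$ is one more than the outdegree of $i$ in $G_s$. We claim that

$$\sum_{w\in W(x^s)}\frac1{\deg w}\ge H_n.\tag{4}$$

If $G_s$ is acyclic, the $r$-th vertex from the end of a topological order has outdegree at most $r-1$, which gives (4). Otherwise $G_s$ contains a Hamiltonian cycle. It has no other arc, since such an arc would close a shorter cycle. The sum in (4) then equals $n/2\ge H_n$.

Now add (4) over all $s$. By disjointness, the left side becomes the number of distinct prefixes in $W$. Hence $mH_n\le n^{d-1}$, a contradiction. □

## 4. Auxiliary Networks

### 4.1. Nodes and Adders

Let $S$ be a nonempty finite set, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb Z^{k+1}$. A *signal* is a map $\sigma:S\to\mathbb Z^{k+1}$.

A *node* consists of equally many *ends* and *slots*. Each end $y$ has a signal $\sigma_y$, and each slot has a *label* in $\mathbb Z^{k+1}$. For every $g\in S$ a bijection from ends to slots is specified, and we say that each end *takes* its image under $g$. We require that the slot taken by $y$ under $g$ has label

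$$\sigma_y(g)+\theta_y,\tag{5}$$

where $\theta_y$ does not depend on $g$.

A *network* is a finite set of nodes, each declared *left* or *right*, in which some ends are joined in disjoint pairs called *wires*. A wire joins an end of a left node to an end of a right node, and their signals must be opposite. The unjoined ends are *terminals*.

The *size* of a network is its number of slots. Two nodes are *alike* if they have the same multiset of labels. The *variety* of a network is the number of slots that remain when one node is kept from each class of alike nodes.

**Lemma 1.** *Suppose that the terminal signals of a network sum to zero identically. Let each end $y$ take a slot under its own $g_y\in S$, with the two ends of each wire using the same element. If the labels of the slots taken, counted with multiplicity, add up to the sum of all slot labels, then*

$$\sum_{y\text{ terminal}}\sigma_y(g_y)=0.$$

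**Proof of Lemma 1.** Signals cancel along wires. By (5), the labels taken therefore add up to $\sum_y\theta_y+\sum_{y\text{ terminal}}\sigma_y(g_y)$. When all $g_y$ coincide, each slot is taken once and the second sum vanishes. Thus the sum of all slot labels is $\sum_y\theta_y$, and the claim follows. □

Our basic example is the *cycle node* of vectors $u_1,\dots,u_r$ with zero sum and a function $b:S\to\{0,1\}$. Its slots are $0,\dots,r-1$, and slot $h$ has label $u_1+\dots+u_h$. End $i\in\{1,\dots,r\}$ has signal $b(g)u_i$. It takes slot $i-1$ if $b(g)=0$, and slot $i\bmod r$ if $b(g)=1$. Condition (5) holds with $\theta_i=u_1+\dots+u_{i-1}$.

**Lemma 2.** *Let $\Lambda$ be a finite set of $r$-tuples of vectors, each tuple having zero sum. Let $\sigma_1,\dots,\sigma_r$ be signals with $(\sigma_1(g),\dots,\sigma_r(g))\in\Lambda$ for all $g$. Then there is a network, called an adder, whose terminals have exactly these signals and lie on arbitrarily prescribed sides. Its size is at most $5r|\Lambda|$. Any collection of such adders with the same $\Lambda$ has variety at most $5r|\Lambda|$.*

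**Proof of Lemma 2.** For $\lambda=(\lambda_1,\dots,\lambda_r)\in\Lambda$, put $b_\lambda(g)=[(\sigma_1(g),\dots,\sigma_r(g))=\lambda]$. Take a left cycle node of $\lambda_1,\dots,\lambda_r$ and $b_\lambda$.

For each $i$, build a *selector* node on the side prescribed for $\sigma_i$:

- It has a slot $\lambda$ with label $\lambda_i$ for each $\lambda\in\Lambda$, and one extra slot with label 0.
- One end has signal $\sigma_i$ and takes the slot $\lambda$ for which $b_\lambda(g)=1$. This end is the $i$-th terminal.
- For each $\lambda$, a further end has signal $-b_\lambda\lambda_i$. It takes slot $\lambda$ if $b_\lambda(g)=0$, and the extra slot otherwise.

These rules define bijections satisfying (5). If selector $i$ is a right node, join its end indexed by $\lambda$ to end $i$ of cycle node $\lambda$. If it is a left node, make this connection through a right cycle node of $\lambda_i,-\lambda_i$ and $b_\lambda$, using two wires.

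Even with all intermediate nodes present, there are only $r|\Lambda|+r(|\Lambda|+1)+2r|\Lambda|\le5r|\Lambda|$ slots. The labels of all these nodes depend only on $\Lambda$, which gives the bound on variety. □

### 4.2. Boxes and Monitors

For integers $k\ge1$ and $q\ge2$, put

$$L=1000dkq,\qquad \ell=\lceil\log_2n\rceil+1,\qquad U=80k^2q^46^k\ell.\tag{6}$$

The squared Euclidean norm takes at most $kq^2$ values on $\{0,\dots,q-1\}^k$. Let $R$ be a most frequent value, and from now on let

$$S=\{g\in\{0,\dots,q-1\}^k\mid |g|^2=R\},\qquad |S|\ge q^{k-2}/k.\tag{7}$$

We identify $\mathbb Z^k$ with the subgroup generated by $e_1,\dots,e_k$.

A *box* is a copy of $\prod_{j=1}^k\{0,\dots,L_j-1\}$, where each $L_j\in\{L,L+1\}$. It is *standard* if all $L_j=L$. The coordinate vector $z(v)$ of an element $v$ is its *position*. For $g\in S$, let $v\oplus g$ be the element of the same box with coordinates $(z_j(v)+g_j)\bmod L_j$. Define the *carry signal*

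$$\kappa_v(g)=z(v)+g-z(v\oplus g).\tag{8}$$

Put $D(v)=\{j\mid z_j(v)>L_j-q\}$. Then

$$\kappa_v=\sum_{j\in D(v)}\varphi_{v,j},\qquad \varphi_{v,j}(g)=[g_j\ge L_j-z_j(v)]\,L_je_j.$$

We call $v$ *inner* if $D(v)=\varnothing$. In this case $\kappa_v=0$.

A *zone* is a disjoint union of boxes. The map $v\mapsto v\oplus g$ permutes every box, so in a zone of size $N$,

$$\sum_v\kappa_v(g)=Ng.\tag{9}$$

**Lemma 3.** *For every zone of size $N$, where $50dU\le N\le n$, there is a network, called its monitor, of size at most $N/(10d)$ and variety at most $U$. All its terminals lie on the right. Their signals, which sum to zero, are:*

- *$\kappa_v$, for each non-inner element $v$ of the zone;*
- *$\rho_j(g)=-Ng_je_j+g_j^2e_0$, for $j=1,\dots,k$;*
- *the two constants $0$ and $-Re_0$.*

**Proof of Lemma 3.** The listed signals sum to zero by (7) and (9). We connect adders in three stages. Lemma 2 allows us to put the two ends of each connection on opposite sides, and all remaining terminals on the right.

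*Stage 1.* For each non-inner $v$, take an adder with signals $\kappa_v$ and $-\varphi_{v,j}$, $j\in D(v)$. As $\Lambda$, use the $2^{|D(v)|}$ tuples obtained by giving the indicators in the $\varphi_{v,j}$ all possible values. This set depends only on $D(v)$ and the corresponding side lengths, so at most $3^k$ sets occur. The variety of this stage is at most $3^k\cdot5(k+1)2^k\le10k6^k$.

Call each terminal with signal $-\varphi_{v,j}$ an *output* of value $\varphi_{v,j}$.

*Stage 2.* Every output will have a value of the form

$$\varphi(g)=[g_j\ge f]\,2^hL'e_j,\qquad L'\in\{L,L+1\},\quad1\le f<q,$$

initially with $h=0$. While two outputs have the same parameters $(j,L',f,h)$, join them to the first two terminals of an adder with signals $\varphi,\varphi,-2\varphi$. Its third terminal replaces them as an output of value $2\varphi$. Here we use $\Lambda=\{(0,0,0),(u,u,-2u)\}$ with $u=2^hL'e_j$.

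Each such adder has size at most 30 and reduces the number of outputs by one. Hence there are at most $\sum_v|D(v)|$ of them. Since $2^h\le N$, the exponent $h$ takes at most $\ell$ values. The variety of this stage is therefore at most $60k\ell$.

*Stage 3.* For each $j$, at most $2(q-1)\ell$ outputs in direction $e_j$ remain. By (9), their values sum to $Ng_je_j$. Put $P_j(g)=g_1^2+\dots+g_j^2$. Take an adder whose signals are these values together with

$$\rho_j,\qquad P_{j-1}e_0,\qquad -P_je_0.$$

These signals sum to zero. Join the outputs to the corresponding terminals. For $j<k$, also join the terminal $-P_je_0$ to the terminal $P_je_0$ of the next adder. The terminals $P_0e_0=0$ and $-P_ke_0=-Re_0$ remain unjoined.

The $j$-th adder has at most $2q\ell$ signals. They depend only on the pair $(g_j,P_{j-1}(g))$, so we may take $|\Lambda|\le kq^3$. This stage has total size at most $10k^2q^4\ell$.

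The resulting network has the required terminals, and the three bounds add up to a variety of at most $U$. To bound its size, note that

$$5(r+1)2^r+30r\le20(4^r-1)\qquad(r\ge1).$$

Thus the size is at most $20\sum_v(4^{|D(v)|}-1)+U$. The mean of $4^{|D(v)|}$ over any box is

$$\prod_{j=1}^k\Big(1+\frac{3(q-1)}{L_j}\Big)\le e^{3/(1000d)}\le1+\frac4{1000d}.$$

Consequently the size is at most $0.08N/d+U\le N/(10d)$. □

## 5. Solutions with Prescribed Combinations

Suppose that an equivalence relation $\sim_{\alpha\beta}$ on a set $S$ is given for each unordered pair of distinct $\alpha,\beta\in\{1,\dots,t\}$. Call $(a^1,\dots,a^t)\in S^t$ *admissible* if $a^\alpha\sim_{\alpha\beta}a^\beta$ for all such pairs. Constant tuples are always admissible.

**Theorem 2.** *For every $d\ge3$ there are constants $C$ and $n_0$ with the following property. Given $n\ge n_0$ and $1\le t\le n^{1/3}$, one can construct a set $S$ with*

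$$nt^{-2}e^{-C\omega}\le|S|\le n.$$

*Given any equivalence relations $\sim_{\alpha\beta}$ on $S$, one can then construct $|S|^{d-1}$ pairwise disjoint solutions of order $n$ that have exactly $A^{d-1}$ combinations, where $A$ is the number of admissible tuples. Both constructions take time polynomial in $n$.*

**Proof of Theorem 2.** We place networks inside the index sets, use them to define the solutions, and then determine all combinations.

**1. Parameters.** Put $k=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$. With the notation (6), let $q$ be the largest integer such that

$$100t^2UL^k\le n.\tag{10}$$

We have $100UL^k=Qq^{k+4}$, where $Q=8000k^2\ell(6000dk)^k=e^{O(\omega)}$. Since $n/t^2\ge n^{1/3}$, the integer $q$ tends to infinity with $n$, uniformly in $t$. We may therefore assume that $q\ge2$ and $kL\le U$.

Maximality of $q$ gives $(2q)^{k+4}>n/(t^2Q)$. Also $q\le n^{1/k}\le e^\omega$. Hence the set (7) satisfies

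$$n\ge|S|\ge\frac{q^{k+4}}{kq^6}\ge nt^{-2}e^{-O(\omega)}.$$

**2. Zones.** Write $n=N_1+\dots+N_t$ with each $N_\alpha\in\{\lfloor n/t\rfloor,\lceil n/t\rceil\}$. Split every $V_p$ into sets $V_{p,\alpha}$ of sizes $N_\alpha$. By (10),

$$N_\alpha\ge100tUL^k.\tag{11}$$

Each $V_{p,\alpha}$ is made into a zone as follows. For $h=0,\dots,k-1$ in turn, remove fewer than $L$ boxes of size $L^h(L+1)^{k-h}$ so that the number of remaining elements is divisible by $L^{h+1}$. This is possible because $L+1\equiv1\pmod L$, and it removes at most $kL(L+1)^k\le2UL^k$ elements in total. Split the rest into standard boxes. There are at least $N_\alpha/L^k-2U$ of them.

**3. Networks.** For every $p\in\{1,\dots,d-1\}$ we introduce the following networks, and say that $p$ is their *owner*.

- For each $\alpha$, take the monitor of $V_{p,\alpha}$, called monitor $(p,\alpha)$. Lemma 3 applies by (11).
- For each $\alpha<\beta$, encode the classes of $\sim_{\alpha\beta}$ by distinct strings of $\ell$ bits. For each $h=1,\dots,\ell$, let $b(g)$ be the $h$-th bit of the class of $g$. The *comparator* $(p,\alpha,\beta,h)$ is a single right cycle node of $e_0,-e_0$ and $b$. Both its ends are terminals.

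Let $p'$ be the cyclic successor of $p$ in $\{1,\dots,d-1\}$. Since $d\ge3$, we have $p'\ne p$. Place the left nodes of monitor $(p,\alpha)$ in $V_{p,\alpha}$. Place its right nodes, and the comparators $(p,\alpha,\beta,h)$, in $V_{p',\alpha}$.

Placing nodes means identifying their slots with distinct elements of the zone, subject to two conditions:

**(a)** The slots of one node are inner elements with the same position, in different boxes.

**(b)** All slots in one box belong to the same network and have the same label.

To see that this is possible, note that a standard box has $F=(L-q+1)^k\ge L^k/2$ inner positions. Consider a class of $\nu$ alike nodes on one side of one network, each with $r$ slots. Give it $\lceil\nu/F\rceil$ groups of $r$ standard boxes. Within a group, allocate one box to each of the $r$ labels, counted with multiplicity, and place up to $F$ nodes at different inner positions. This uses at most $r\nu/F+r$ boxes. One side of a monitor therefore needs at most $N_\alpha/(10dF)+U$ boxes.

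A zone receives two monitor sides and at most $t\ell$ comparators. We also reserve $k+2+t\ell$ further standard boxes and choose one *spare* inner element in each. The total number of standard boxes needed is at most

$$\frac{2N_\alpha}{15L^k}+2U+3t\ell+k+2\le\frac{2N_\alpha}{15L^k}+6tU.$$

By (11), this is less than the number available.

**4. Rows.** Each row will have one *port* in each $V_p$. A port is either an end of a node placed in $V_p$, or an element of $V_p$ that is not a slot. Ports of the second kind are called *fixed*.

Allocate a separate row to each wire and each terminal. This needs at most $(d-1)(n/(10d)+t^2\ell)\le n$ rows. Two ports of each allocated row are defined by the following table, with no spare element used twice.

| Row allocated to | Port in $V_p$ | Port in $V_{p'}$ |
|---|---|---|
| a wire of monitor $(p,\alpha)$ | its left end | its right end |
| the terminal $\kappa_v$ of monitor $(p,\alpha)$ | $v$ | this terminal |
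| another terminal of monitor $(p,\alpha)$ | a spare element of $V_{p,\alpha}$ | this terminal |
| the first terminal of comparator $(p,\alpha,\beta,h)$ | a spare element of $V_{p,\alpha}$ | this terminal |
| the second terminal of comparator $(p,\alpha,\beta,h)$ | a spare element of $V_{p,\beta}$ | this terminal |

Every end and every non-inner element is now a port of exactly one row. Nodes have equally many ends and slots. Hence the rows still lacking a port in $V_p$ are as numerous as the unused non-slot elements of $V_p$. Match them arbitrarily to define the remaining ports.

Let $I_{p,\alpha}$ be the set of rows whose port in $V_p$ is located in $V_{p,\alpha}$. It has $N_\alpha$ elements.

**5. Solutions.** Let $\gamma=(g^1,\dots,g^{d-1})\in S^{d-1}$. If the port of row $i$ in $V_p$ is fixed, let $u_p(i,\gamma)$ be that element. If it is an end in a network with owner $o$, let $u_p(i,\gamma)$ be the slot taken by this end under $g^o$. Define

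$$T(i,\gamma)=\big(i,\ u_1(i,\gamma)\oplus g^1,\ \dots,\ u_{d-1}(i,\gamma)\oplus g^{d-1}\big).$$

For fixed $\gamma$, the map $u_p(\cdot,\gamma)$ is a bijection from $I_{p,\alpha}$ to $V_{p,\alpha}$, and translation by $g^p$ permutes that zone. Thus the assignments $T(i,\gamma)$, $i\in I$, form a solution $x^\gamma$.

By (a), the position of $u_p(i,\gamma)$ does not depend on $\gamma$. Hence $T(i,\gamma)$ determines each coordinate of $g^p$ modulo a side length of the box containing its entry in $V_p$. All side lengths exceed $q$, so $T(i,\gamma)$ determines $\gamma$. The $|S|^{d-1}$ solutions $x^\gamma$ are therefore pairwise disjoint.

The networks have $O(n)$ slots in total, and each signal is a table with at most $n$ entries. The whole construction takes polynomial time.

**6. Every combination gives admissible tuples.** Consider any combination. It consists of assignments $T(i,\gamma(i))$, where $\gamma(i)=(g^1(i),\dots,g^{d-1}(i))$ may depend on the row. Abbreviate $u_p(i,\gamma(i))$ to $u_p(i)$.

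The elements $u_p(i)\oplus g^p(i)$ run through $V_p$ exactly once, and translations preserve boxes. So for each box $B\subseteq V_p$, exactly $|B|$ rows have $u_p(i)\in B$. Fixed ports account for each non-slot element once. Consequently, the slots in $B$ are taken, in total, as many times as there are slots in $B$. By (b), the labels taken in any one network add up to the sum of all its labels. Lemma 1 therefore applies to every network.

Fix $p$ and $\alpha$. Let $a_j$ be the $j$-th coordinate of $g^p(i)$ for the row $i$ allocated to the terminal $\rho_j$ of monitor $(p,\alpha)$. Put $a=(a_1,\dots,a_k)$. Inner elements have zero carry, and the row with a non-inner port $v$ is the row of the terminal $\kappa_v$. Thus Lemma 1 for this monitor gives

$$\sum_{i\in I_{p,\alpha}}\kappa_{u_p(i)}\big(g^p(i)\big)=N_\alpha a,\qquad |a|^2=R.\tag{12}$$

We also have

$$\sum_{i\in I_{p,\alpha}}z\big(u_p(i)\big)=\sum_{v\in V_{p,\alpha}}z(v)=\sum_{i\in I_{p,\alpha}}z\big(u_p(i)\oplus g^p(i)\big).$$

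The first equality holds because these positions do not depend on $\gamma(i)$. The second holds because the combination covers the zone. Together with (8) and (12), this yields

$$\sum_{i\in I_{p,\alpha}}g^p(i)=N_\alpha a.$$

Every $g^p(i)$ has squared norm $R$, and so does $a$. Hence

$$\sum_{i\in I_{p,\alpha}}|g^p(i)-a|^2=N_\alpha R-2N_\alpha|a|^2+N_\alpha|a|^2=0.$$

Thus $g^p(i)$ has a constant value $a^{p,\alpha}\in S$ on $I_{p,\alpha}$.

The two rows of comparator $(p,\alpha,\beta,h)$ lie in $I_{p,\alpha}$ and $I_{p,\beta}$. By Lemma 1, the classes of $a^{p,\alpha}$ and $a^{p,\beta}$ have the same $h$-th bit. This holds for all $h$ and all $\alpha<\beta$. Therefore $(a^{p,1},\dots,a^{p,t})$ is admissible for every $p$.

**7. Admissible tuples give a combination.** Conversely, choose an admissible tuple $(a^{p,1},\dots,a^{p,t})$ for every $p$. Put $g^p(i)=a^{p,\alpha}$ for $i\in I_{p,\alpha}$.

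All rows of monitor $(p,\alpha)$ lie in $I_{p,\alpha}$, so all its ends act under the same element of $S$. The two ends of each comparator use the same value of $b$. Hence every slot is taken exactly once, and $u_p$ maps $I_{p,\alpha}$ bijectively onto $V_{p,\alpha}$. Translation by the single vector $a^{p,\alpha}$ permutes this zone. The assignments $T(i,\gamma(i))$ therefore form a combination.

Different choices give different combinations, because $T(i,\gamma)$ determines $\gamma$. There are thus exactly $A^{d-1}$ combinations. □

## 6. Combination Threshold and NP-Completeness

**Theorem 3.** *For every $d\ge3$ there is a constant $C_d$ such that, for all sufficiently large $n$,*

$$n^{d-1}\exp\big(-C_d\sqrt{\ln n\,\ln\ln n}\big)\le M_d(n)\le\frac{n^{d-1}}{\ln n}.$$

*A rigid family satisfying the lower bound can be constructed in time polynomial in $n$.*

**Proof of Theorem 3.** The upper bound follows from Theorem 1, since $H_n>\ln n$. For the lower bound, apply Theorem 2 with $t=1$. Then $A=|S|$, so the $|S|^{d-1}$ constructed solutions are their only combinations. □

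In particular, there are $d$-partite $d$-uniform hypergraphs with parts of size $n$ and with $n^{d-o(1)}$ edges in which every edge lies in exactly one perfect matching. In the model of [9], they give GHZ states of dimension $N^{d-1-o(1)}$ on $N=dn$ photons from $d$-photon sources. For pairwise disjoint perfect matchings this exponent is optimal even without the partite condition, since a vertex lies in at most $N^{d-1}$ edges.

**Theorem 4.** *Fix $d\ge3$ and $\varepsilon>0$, and consider inputs consisting of at least $n^{d-1-\varepsilon}$ pairwise disjoint solutions of order $n$. Deciding whether they have a new combination is NP-complete. Deciding whether some combination is cheaper than every given solution is also NP-complete, even for costs in $\{0,1\}$.*

**Proof of Theorem 4.** Both problems belong to NP. We may assume that $\varepsilon<1$, and we reduce from 3-CNF satisfiability [2]. List every clause of the formula three times. There are then $t\ge3$ clauses, and each variable occurs in at least two of them.

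Put $n=t^K$ for a constant integer $K\ge3$. The set $S$ of Theorem 2 has size at least $n^{1-2/K}e^{-C\omega}$. Since $n\ge3^K$, we can choose $K$, depending only on $d$ and $\varepsilon$, so that

$$n\ge n_0,\qquad |S|\ge n^{1-\varepsilon/(d-1)}\ge8t.$$

For clause $\alpha$, let $E_\alpha$ be the set of pairs $(\alpha,\tau)$, where $\tau$ is a satisfying truth assignment to the variables of that clause. Identify $E_1,\dots,E_t$ with disjoint subsets of $S$. Define $\sim_{\alpha\beta}$ as follows:

- An element outside $E_\alpha\cup E_\beta$ is equivalent only to itself.
- Two elements of $E_\alpha\cup E_\beta$ are equivalent if their truth assignments agree on all variables common to clauses $\alpha$ and $\beta$.

Admissible tuples with $a^\alpha\in E_\alpha$ for all $\alpha$ correspond exactly to satisfying truth assignments of the formula. They are nonconstant. We show that every other admissible tuple is constant.

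Suppose that $a^\alpha=a\notin E_\alpha$ for some $\alpha$. If $a$ belongs to none of the sets $E_\beta$, the first rule gives $a^\beta=a$ for all $\beta$. Otherwise $a\in E_\beta$ for some $\beta\ne\alpha$, and the first rule gives $a^\delta=a$ for all $\delta\ne\beta$.

For each such $\delta$ we have $a^\beta\sim_{\beta\delta}a$, so $a^\beta\in E_\beta\cup E_\delta$. There are at least two choices of $\delta$, and hence $a^\beta\in E_\beta$. Every variable of clause $\beta$ occurs in some other clause $\delta$, so $a^\beta$ and $a$ agree on that variable. Thus $a^\beta=a$, as required.

Theorem 2 now constructs, in polynomial time, $|S|^{d-1}\ge n^{d-1-\varepsilon}$ disjoint solutions. They have a new combination exactly when $A>|S|$, that is, exactly when the formula is satisfiable.

For the second statement, use the notation of the proof of Theorem 2 and choose rows $i_1\in I_{1,1}$ and $i_2\in I_{1,2}$. For $\alpha=1,2$, give $T(i_\alpha,\gamma)$ cost 1 whenever the first component $g^1$ of $\gamma$ lies outside $E_\alpha$. Give every other assignment cost 0.

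Since $E_1\cap E_2=\varnothing$, every given solution costs at least 1. If the formula is satisfiable, the combination obtained from a satisfying truth assignment costs 0. If it is not, the given solutions are the only combinations. □

## 7. Conclusions

For every fixed $d\ge3$, the number of pairwise disjoint solutions needed to guarantee a new combination is $n^{d-1-o(1)}$. Above $n^{d-1}/\ln n$ solutions, a new combination can be obtained by changing a single index (for $n\ge5$). With $n^{d-1-\varepsilon}$ or more solutions, deciding whether one exists is still NP-complete. These are worst-case results, so they are consistent with the gains observed in [5,6]. They show that, below the threshold, such gains cannot be guaranteed from the number and disjointness of the solutions alone.

The exact order of $n^{d-1}/M_d(n)$ is not determined here. It lies between $\ln n$ and $\exp(O(\sqrt{\ln n\,\ln\ln n}))$.
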